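# A Fourth-Root Barrier for Predictive Flows on Pixel Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Davies, Moseley, Vassilvitskii and Wang warm-start Ford-Fulkerson from a predicted flow and apply it to successive frames of a video. Their guarantee depends on the $\ell_1$ distance from the prediction to the nearest maximum flow. We compare the total error of an online predictor with the *drift* of the video, the least total movement of a sequence of integral maximum flows. On $n\times n$ segmentation networks, every predictor can be forced to incur $n^{1/2-o(1)}=|E|^{1/4-o(1)}$ times the drift. This holds with fixed seeds, 0/1 capacities between pixels, and at most one changed link per frame. For fractional predictions, capacities $n^{o(1)}$ and videos of polynomial length, we prove that the exponent is optimal. The matching predictor is not claimed to be efficient.

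## 1 Introduction

Segmenting a video by graph cuts means solving many maximum flow problems on one grid. Neighboring frames look alike, so it is natural to start each computation from a flow suggested by earlier frames.

Davies et al. (2023) gave this practice a guarantee. Their algorithm turns an integral prediction at $\ell_1$ distance $\eta$ from some maximum flow into a maximum flow in time $O(|E|(1+\eta))$. They obtain predictions in two ways. In theory, they learn one under the assumption that each network has a single designated optimal flow (their Assumption 8). In experiments, they reuse the solution of the preceding frame, and they attribute much of the speed-up to short repair paths.

If maximum flows were unique, reusing the last solution would make the total error equal to the distance that the optimum travels. But a grid usually has many maximum flows. Some will suit the coming frames, and the algorithm cannot see which. This raises our question: *if a video admits slowly changing maximum flows, can they be predicted with comparably small error?*

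We show that they cannot, and we determine the exponent of the loss for fractional predictions.

### 1.1 Our contributions

The **grid network** has $n\times n$ pixels, a source $s$ and a sink $t$. Horizontally or vertically adjacent pixels are joined by a **link**, which is a pair of opposite arcs. Every pixel $v$ also has arcs $(s,v)$ and $(v,t)$. Thus $|E|\le 6n^2$.

A **video** is a sequence $c^1,\dots,c^T$ of nonnegative integral capacity vectors, called frames. Let $K^\tau$ be the polytope of maximum flows of frame $\tau$. A **predictor** sees $c^1,\dots,c^{\tau-1}$ and outputs $\widehat f^\tau\in\mathbb R^E$. Its error and the **drift** of the video are

$$
\eta_\tau=\min_{f\in K^\tau}\|\widehat f^\tau-f\|_1,
\qquad
\Delta=\min\sum_{\tau=1}^T\|f^\tau-f^{\tau-1}\|_1 .
$$

The second minimum is over integral $f^\tau\in K^\tau$, with $f^0=0$.

**A lower bound under local changes.** Our main result uses segmentation networks with fixed seeds. Each seed has one terminal arc of capacity $M\ge1$, and all other terminal arcs have capacity zero.

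**Theorem 1.** *There is a function $\gamma=\exp(O(\sqrt{\log n\log\log n}))$ such that, for every large $n$, some distribution over videos of $O(n^3)$ frames has the following properties.*

1. *The seeds are fixed. Both arcs of a link have the same capacity, 0 or 1. Consecutive frames differ in at most one link.*
2. *Every video has $\Delta\le\gamma n^2$.*
3. *Every predictor has $\mathbb E\sum_\tau\eta_\tau\ge n^{5/2}/\gamma$, even if it is randomized, fractional and knows the distribution.*

An algorithm that outputs a maximum flow for each frame defines a predictor, namely its last output. It must therefore change its flow by $n^{1/2-o(1)}$ times the offline minimum, however it chooses its projection and augmenting paths. This bounds the amount of flow moved, not the number of path searches.

**A matching predictor.** When capacities are $n^{o(1)}$ and $T$ is polynomial in $n$, the exponent in Theorem 1 cannot be raised, even if frames change arbitrarily.

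**Theorem 2.** *For all $n,C,T\ge1$ there is a deterministic fractional predictor such that every video with $T$ frames and capacities at most $C$ satisfies*

$$
\sum_\tau\eta_\tau\le O\big(C\sqrt n\,\log^2(2nCT)\big)\,(\Delta+1).
$$

The predictor comes from the minimax theorem, and we prove no running-time bound for it.

**Integral predictions.** Davies et al. use integral predictions. Theorem 1 covers these, but our upper bound for them does not match it.

**Proposition 3.** *In the setting of Theorem 2, some randomized integral predictor has expected total error $O(Cn\log(2nCT))(\Delta+1)$ on every fixed video.*

### 1.2 Related work

Dinitz et al. (2021) analyzed learned warm starts for matching. Polak and Zub (2022) treated flow predictions that satisfy conservation, and asked when a small error is attainable. Sakaue and Oki (2023) drew attention to the difficulty caused by multiple optima. They learn a fixed prediction that is close to sets of optimal solutions in L-convex minimization.

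The closest model to ours is that of Srinivas and Blum (2024), who compete with moving predictions and cite the video experiments as motivation. In their model each instance has one true solution, and reusing the last solution is 2-competitive against one trajectory. Theorem 1 shows that no such guarantee holds for the distance to the set of maximum flows.

Our problem is a relaxation of convex body chasing (Friedman and Linial, 1993), since moving the prediction is free. Chasing has ratio at most the dimension in every norm (Sellke, 2020), which gives $O(n^2)$ here. Linear dependence on the dimension is necessary for general bodies (Christianson, 2026). Euclidean projection, analyzed in the manner of Zinkevich (2003), has total error $O(n\sqrt{CT\Delta})$, a factor of order $n$ when $\Delta\approx T$ and $C=O(1)$.

Bhattacharya et al. (2023) obtain a logarithmic ratio for packing and covering constraints that may be violated by a constant factor. Without that slack, they give a lower bound of the square root of the dimension. The hard instances in these works are general convex or positive bodies, whereas ours must be flow polytopes of a fixed grid.

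We borrow several ideas. The lower bound uses disjoint repair groups from coding theory (see Frank-Fischer et al., 2017). The upper bound passes to a Bayesian problem by minimax and follows the posterior, as in Bubeck et al. (2015) and Kesselheim et al. (2026). It charges errors to information as in Russo and Van Roy (2016), using the shifted quadtree of Arora (1998).

### 1.3 Organization and preliminaries

Section 2 proves Theorem 1. Section 3 proves Theorem 2 and Proposition 3.

**Information.** The binary entropy, in bits, satisfies

$$
H_2(q)^2\le4q(1-q)\le4\min\{q,1-q\}. \tag{1}
$$

Section 3 uses natural logarithms. For probability measures $P,P'$ and an event $\mathcal E$,

$$
P'(\mathcal E)\le2\,\mathrm{KL}(P\|P')+2P(\mathcal E). \tag{2}
$$

To see this, put $\phi=-\mathbf 1_{\mathcal E}$ in the variational inequality $\mathrm{KL}(P\|P')\ge\mathbb E_P\phi-\ln\mathbb E_{P'}e^\phi$.

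**Concentration.** Let $X_i$ be independent and centered, with $|X_i|\le b$ and total variance at most $v$. Bernstein's inequality states that

$$
\Pr\Big[\Big|\sum_iX_i\Big|\ge u\Big]\le2\exp\Big(-\frac{u^2}{2v+2bu/3}\Big).
$$

## 2 A Video That Is Hard to Predict

The offline flow stores about $n$ random bits, each on a coil of about $n$ pixels, and never changes them. A query wires coils into about $\sqrt n$ stages in series. Each stage carries a known amount plus the same unknown bit, up to sign. A wrong guess then costs about $n^{3/2}$. A recursive layout keeps the amortized cost of rewiring near $n$.

Fix an integer $j\ge2$ and an odd prime $p$, and put

$$
r=p^2,\qquad N=r^j,\qquad k=\Big\lfloor\frac{p}{2j\log_2(p+1)}\Big\rfloor .
$$

Our final choice of $j$ and $p$ will ensure $k\ge1$.

### 2.1 The hidden bits

Let $\Pi=\mathbb F_p^2$. For $\theta\in\{1,\dots,k\}$, a **$\theta$-line** is a set $\{(u,v):u+\theta v=\text{const}\}$. Lines with different $\theta$ meet in exactly one point.

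Choose $x:\Pi^j\to\{0,1\}$ uniformly at random. A **check** is a sum of $x$ in which one coordinate ranges over a $\theta$-line and the other $j-1$ are fixed. Let $\sigma$ list the values of all checks.

Order $\Pi^j$ lexicographically, with the first coordinate most significant. Let $q_a$ be the conditional probability that $x(a)=1$, given $\sigma$ and all $x(a')$ with $a'<a$.

**Lemma 4.** $\sum_a\mathbb E\min\{q_a,1-q_a\}\ge N/16$.

*Proof.* There are $jkN/p$ checks, each with at most $p+1$ values. Hence $H(\sigma)\le N/2$ bits. The chain rule gives $\sum_a\mathbb E H_2(q_a)=H(x\mid\sigma)\ge N/2$. By Cauchy-Schwarz, $\sum_a\mathbb E H_2(q_a)^2\ge N/4$. Now apply (1). ∎

### 2.2 The layout

We first work without capacities or seeds. A **supply instance** consists of a set of open links and integer supplies $b(v)$ that sum to zero. A **routing** is an integral flow on the open links with net outflow $b(v)$ at each pixel $v$.

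**Blocks.** A block is a rectangle of pixels. Its **entry** is the lower left corner and its **exit** is the upper right corner.

A block of rank 0 is a $p^j\times p^j$ square. Its open links form a snake from entry to exit through all $N$ pixels, which is possible because $p$ is odd.

A block of rank $h\ge1$ has $r$ children of rank $h-1$, indexed by $\Pi$. Transpose each child, which preserves its entry and exit. Place the children side by side, each followed by $k+1$ empty columns. Add $k+1$ empty rows below them and $k+1$ above. Number each group of rows $0,\dots,k$ from the bottom.

The **root** has rank $j$. A block of rank $h$ has an address $(z_{h+1},\dots,z_j)$, and its child $z$ has address $(z,z_{h+1},\dots,z_j)$.

**Wiring for a query.** Fix $a=(a_1,\dots,a_j)\in\Pi^j$ and a block of rank $h\ge1$. Child $z$ belongs to **stage** $\theta$ if $z\ne a_h$ and $z$ lies on the $\theta$-line through $a_h$. The stages are disjoint. All other children are **idle**.

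Draw $k+1$ paths, called **lanes** $0,\dots,k$, across the block from left to right. In the columns of a stage-$\theta$ child and the first column after it, lane $i$ uses lower row $i$ if $i<\theta$, and upper row $i$ otherwise. For this purpose, treat an idle child as having $\theta=1$.

Between two consecutive children, the lanes that change sides all move in the same direction. Give each its own column among the $k$ that remain. Move the highest lane first when going up, and the lowest first when going down. The lanes are then vertex-disjoint. Lane 0 is the bottom row and contains the entry. Lane $k$ is the top row and contains the exit.

Connect the children as follows.

- For a stage-$\theta$ child, join its entry straight down to lane $\theta-1$ and its exit straight up to lane $\theta$.
- For an idle child, join its entry straight down to lane 0. Join its exit to lane 0 by stepping one pixel right and going straight down.

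These connectors meet lanes only at their ends. Let $U^a$ consist of the links of all snakes, lanes and connectors.

**Lemma 5.** *The root fits in a square of side $n_0=2^jp^{2j+1}$. Every path in $U^a$ from its entry to its exit has length at least $L=k^j(N-1)$.*

*Proof.* Let $w_h$ and $v_h$ be the width and height at rank $h$. Both are at least $p^j\ge2(k+1)$, so $w_h\le2rv_{h-1}$ and $v_h\le2w_{h-1}$. Induction gives $w_h\le2^hr^{\lceil h/2\rceil}p^j$ and $v_h\le2^hr^{\lfloor h/2\rfloor}p^j$.

A child touches the rest of $U^a$ only at its entry and exit. A path from lane 0 to lane $k$ must therefore traverse a child of every stage. So each rank multiplies the distance by at least $k$. ∎

The next lemma shows that the flow through the root can equal any one hidden bit, up to sign, while the internal supplies reveal only $\sigma$.

**Lemma 6.** *There are supplies $b^a$, determined by $a$ and $\sigma$, with the following properties. Add supply $(-1)^jx(a)$ at the root's entry and its negative at the root's exit. The resulting instance on $U^a$ has a routing $y^a$, and all supplies and link flows have absolute value at most $B=2r+1$. As $a$ runs through $\Pi^j$ in order, the number of changes to a pixel's supply or incident flows, summed over pixels, is $O(jp^3Nn_0)$.*

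*Proof.* Let the block of rank $h$ with address $(z_{h+1},\dots,z_j)$ receive at its entry, and deliver at its exit, the signed amount

$$
\varphi=(-1)^h\,x(a_1,\dots,a_h,z_{h+1},\dots,z_j).
$$

At rank 0, this amount travels along the snake and does not depend on $a$.

For $h\ge1$, write $\varphi_z$ for the amount of child $z$, so that $\varphi=-\varphi_{a_h}$. Let $S_\theta$ be the sum of $\varphi_z$ over the $\theta$-line through $a_h$. This is $(-1)^{h-1}$ times a check. Stage $\theta$ carries

$$
S_\theta-\varphi_{a_h}=S_\theta+\varphi
$$

from lane $\theta-1$ to lane $\theta$. An idle child returns to lane 0 what it takes from it.

Put $S_0=S_{k+1}=0$, and place supply $S_{i+1}-S_i$ at the left end of lane $i$. Every lane is then balanced, which determines the flow along it. These supplies have absolute value at most $p$. The flow on a lane link equals the net withdrawal to its right, which is a sum of at most $2r+1$ terms from $\{-1,0,1\}$.

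The lanes and connectors of one block contain $O(p^3n_0)$ pixels. For fixed $x$, their positions, supplies and flows at rank $h$ depend only on $(a_1,\dots,a_h)$. This prefix changes fewer than $r^h$ times, and there are $r^{j-h}$ blocks of rank $h$. Each rank thus contributes $O(p^3Nn_0)$ changes. ∎

### 2.3 From supplies to seeds

Replace each pixel $v$ of the $n_0\times n_0$ layout by a square **room** of side $20B$, with a gap of one pixel above it and to its right. Open links have capacity 1 in both directions, and closed links have capacity 0. The open links are as follows.

- All links inside a room are open.
- Adjacent rooms are joined across the gap by $B$ parallel paths. These are open exactly when the corresponding link of the layout is open.
- The gap above each room holds $B$ source seeds and $2B$ sink seeds, each attached to the room by one link. All source links are open, as are the first $B-b(v)$ sink links.

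Choose the at most $7B$ attachment points of a room to be distinct and more than $4B$ pixels from its corners.

**Lemma 7.** *Suppose the supplies and a routing are bounded by $B$ in absolute value. Then this network has an integral flow that saturates every source link. The flow in room $v$ depends only on $b(v)$ and the routing on the links at $v$.*

*Proof.* Send one unit on each source link and each open sink link. Represent a link flow of magnitude $i$ on the first $i$ parallel paths. Each room now has equally many incoming and outgoing units. Pair them by a fixed rule, obtaining fewer than $4B$ pairs.

Route pair $i$ straight inward to depth $i$, along the concentric ring at that depth, and straight outward. Different pairs use different rings and different inward segments. Ring links join pixels of equal depth, while inward links do not. Hence the routes share no link. ∎

The source links form a cut in every frame that we use. So the flow of Lemma 7 is maximum, and it stays maximum when more sink links or paths between rooms are opened.

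### 2.4 Lower bound analysis

*Proof of Theorem 1.* For $\beta\in\{0,1\}$, let $c^{a,\beta}$ be the network built from the instance of Lemma 6, with $\beta$ in place of $x(a)$ at the root. The two networks differ in two sink links. Let $c^{a,*}$ have both of these links open. It is determined by $a$ and $\sigma$.

The video starts at $c^{a,*}$ for the first $a$, and handles each $a$ in order:

1. Sweep through all links in a fixed order, one per frame, opening those that are open in $c^{a,*}$.
2. Sweep again, closing those that are closed in $c^{a,*}$.
3. Close one more link to reach the **query frame** $c^{a,x(a)}$.

This gives $O(Nn^2)$ frames, and property 1 holds.

**Drift.** Let $f^a$ be the flow that Lemma 7 builds from $y^a$. Keep the previous flow during step 1, and use $f^a$ during steps 2 and 3. For the first query, use $f^a$ throughout. Each of these flows is maximum in its frame. The initial flow costs $O(n^2)$, and each change counted in Lemma 6 costs $O(B^2)$. Therefore

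$$
\Delta=O(n^2+jp^7Nn_0). \tag{3}
$$

**Error.** Condition on $\sigma$, the bits before $a$, and the predictor's randomness. This fixes all frames before the query frame, and hence the prediction for it.

Suppose $0<q_a<1$. Both $c^{a,0}$ and $c^{a,1}$ then admit flows that saturate every source link. Each has equally many source links and open sink links, so its maximum flows saturate all of them.

Take any maximum flow of each network. The difference of their net flows sends one unit between the rooms of the root's entry and exit, and is conserved at every other pixel that is not a seed. It uses only open links. By path decomposition and Lemma 5, its $\ell_1$ norm is at least $L$.

The two possible errors of the prediction therefore sum to at least $L$. The conditional expected error is at least $L\min\{q_a,1-q_a\}$, which also holds when $q_a\in\{0,1\}$. By Lemma 4,

$$
\mathbb E\sum_\tau\eta_\tau\ge k^jN(N-1)/16. \tag{4}
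$$

**Parameters.** The construction has side at most $(20B+1)n_0\le43\cdot2^jp^{2j+3}$. Take $j=\lceil\sqrt{\ln n/\ln\ln n}\,\rceil$, and let $p$ be the largest prime with $43\cdot2^jp^{2j+3}\le n$. Leave the unused pixels isolated.

By Bertrand's postulate, $n/(2^{O(j)}p^3)\le N\le n$ and $\ln p=\Theta(\sqrt{\ln n\ln\ln n})$. Also $k\ge p/O(\log n)\ge1$, so $k^j\ge\sqrt N/(O(\log n))^j$. Substituting into (3) and (4) gives properties 2 and 3. ∎

## 3 A Matching Fractional Predictor

The idea is that a large error in a region exposes information about a small part of it. In a square of side $\rho$, an error of order $\rho^{3/2}$ can be detected from the boundary and about a $1/\rho$ fraction of the interior. These arcs see about a $1/\rho$ fraction of the drift. Errors at this scale therefore cost about $\sqrt\rho\,\Delta$ in total.

Throughout, let $\Gamma=\ln(2nCT)$ and $\varepsilon=2e^{-10\Gamma}$.

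### 3.1 Reduction to a random video

There are finitely many videos with parameters $n,C,T$. The deterministic predictors with outputs in $[0,C]^E$ form a compact convex set, on which the total error is convex and continuous. By the minimax theorem, it suffices to fix a distribution over videos and prove the bound of Theorem 2 in expectation.

For each video, fix integral flows $f^1,\dots,f^T$ that attain its drift. For $F\subseteq E$, let $\Delta(F)$ be their total movement on $F$. We predict the posterior mean

$$
\widehat f^\tau=\mathbb E[f^\tau\mid c^{<\tau}].
$$

By $\ell_1$ duality, there is a vector $g^\tau\in[-1,1]^E$, determined by $c^{\le\tau}$, such that

$$
\eta_\tau=\min_{z\in K^\tau}\langle g^\tau,z-\widehat f^\tau\rangle .
$$

For each $\tau$, draw a **ghost video** from the conditional distribution given $c^{<\tau}$, conditionally independently of the real video. Let $\widetilde f^\tau$ be its flow at time $\tau$. Then $\mathbb E[\widetilde f^\tau\mid c^{\le\tau}]=\widehat f^\tau$, and so

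$$
\mathbb E\,\eta_\tau=\mathbb E\min_{z\in K^\tau}\langle g^\tau,z-\widetilde f^\tau\rangle . \tag{5}
$$

### 3.2 Local gaps

Let $d$ be the least integer with $2^{d-1}\ge n$. Place the image in a square of side $2^d$, at an independent uniform offset from $\{0,\dots,2^{d-1}-1\}^2$. The **cells of level $i$** are the nonempty intersections of the image with the dyadic squares of side $2^i$. The top cell $Q_*$, of level $d$, is the whole image. A link joins two different level-$i$ cells with probability at most $2^{-i}$.

Assign each arc to its tail, or to its head if the tail is $s$. For a cell $Q$ of level $i$, let $E_Q$ be the arcs assigned to its pixels, so that $|E_Q|\le A_i:=6\cdot4^i$. Let $\partial Q$ be the arcs between a pixel in $Q$ and a pixel outside it.

Fix a minimum cut of frame $\tau$. A feasible flow is maximum exactly when it saturates the forward arcs of this cut and leaves the backward arcs empty. So $K^\tau$ is described by conservation at each pixel and an interval for each arc. For $y\in[0,C]^E$, define

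$$
\operatorname{gap}^\tau_Q(y)=\min_z\sum_{e\in E_Q}g^\tau_e\,(z_e-y_e).
$$

Here $z$ ranges over vectors on $E_Q\cup\partial Q$ that respect the intervals, conserve flow at the pixels of $Q$, and agree with $y$ on $\partial Q$. The gap is $+\infty$ if no such $z$ exists. We use three facts.

- The right side of (5) equals $\mathbb E\operatorname{gap}^\tau_{Q_*}(\widetilde f^\tau)$.
- The gap of a cell is at most the sum of the gaps of its children. Indeed, their minimizers agree with $y$ on all shared arcs and can be glued.
- The real flow has $\operatorname{gap}^\tau_Q(f^\tau)\le0$, since $z=f^\tau$ is allowed.

The main step shows that the ghost rarely has a large gap.

**Lemma 8.** *Fix the offset, a cell $Q$ of level $i$, and $0\le\lambda\le CA_i$. Put $q=\min\{1,100C^2A_i\Gamma/\lambda^2\}$, with $q=1$ if $\lambda=0$. Then*

$$
\sum_\tau\Pr\big[\operatorname{gap}^\tau_Q(\widetilde f^\tau)>\lambda\big]
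\le22\Gamma\;\mathbb E\big[\Delta(\partial Q)+q\,\Delta(E_Q)\big]+O(\varepsilon Tn^2).
$$

*Proof.* Form a set $R$ by keeping each arc of $E_Q$ with probability $q$, independently of everything else. Let $W$ list the real flow values on $R\cup\partial Q$ at all $T$ times.

**Estimating the gap.** We can write

$$
\operatorname{gap}^\tau_Q(y)=\Phi_\tau(y|_{\partial Q})-\sum_{e\in E_Q}g^\tau_ey_e,
$$

where the function $\Phi_\tau$ is determined by $c^{\le\tau}$. Define $\operatorname{est}_\tau(y)$ by replacing the last sum with $q^{-1}\sum_{e\in R}g^\tau_ey_e$.

The estimate is exact if $q=1$. Otherwise, apply Bernstein's inequality with $b=C/q$ and $v=C^2A_i/q$. For fixed $g^\tau$ and $y$, the two sums differ by at least $\lambda/2$ with probability at most

$$
2\exp\big(-q\lambda^2/(10C^2A_i)\big)=\varepsilon.
$$

Since $R$ is independent of both videos,

$$
\Pr[\operatorname{est}_\tau(f^\tau)>\lambda/2]\le\varepsilon,
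\qquad
\Pr[\operatorname{gap}^\tau_Q(\widetilde f^\tau)>\lambda]\le\Pr[\operatorname{est}_\tau(\widetilde f^\tau)>\lambda/2]+\varepsilon .
$$

**Charging to information.** The event $\operatorname{est}_\tau(f^\tau)>\lambda/2$ is determined by $(c^{\le\tau},R,W)$. Let $P$ be the law of this triple. Let $P'$ be its law when $W$ is read from the ghost video instead.

Given $(c^{<\tau},R)$, the ghost's list has the same law as $W$ and is independent of $c^\tau$. Hence $\mathrm{KL}(P\|P')=I(c^\tau;W\mid c^{<\tau},R)$, and (2) gives

$$
\Pr[\operatorname{gap}^\tau_Q(\widetilde f^\tau)>\lambda]\le2I(c^\tau;W\mid c^{<\tau},R)+3\varepsilon .
$$

By the chain rule, the information terms sum over $\tau$ to at most $H(W\mid R)$.

**Bounding the entropy.** Each increment $X=f^\tau_e-f^{\tau-1}_e$ is an integer in $[-C,C]$. Its entropy is at most its cross-entropy against the law that gives mass $\varepsilon/(2C)$ to every nonzero value. Thus

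$$
H(X)\le\Pr[X\ne0]\ln(2C/\varepsilon)+2\varepsilon\le11\Gamma\,\mathbb E|X|+2\varepsilon .
$$

The increments on $R\cup\partial Q$ determine $W$. Summing over them and averaging over $R$ proves the lemma. ∎

### 3.3 Error analysis

*Proof of Theorem 2.* Set $\lambda_0=0$, and $\lambda_i=C\,8^{i/2}$ for $i\ge1$. Fix a time $\tau$ and evaluate all gaps at $\widetilde f^\tau$. Call a level-$i$ cell **heavy** if its gap exceeds $\lambda_i$, and **light** otherwise. Give each heavy cell of level $i<d$ the charge $\lambda_{i+1}$.

We claim that the gap of a light cell is at most the total charge of its heavy descendants. At level 0 this holds because $\lambda_0=0$. If a light cell has a heavy child, that child's charge covers its gap. Otherwise all its children are light, and the claim follows by gluing and induction.

The gap of $Q_*$ never exceeds $CA_d$. Let $\Lambda$ be the set of numbers $\lambda_d,2\lambda_d,4\lambda_d,\dots$ that are at most $CA_d$. Whether $Q_*$ is light or heavy, we obtain

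$$
\operatorname{gap}^\tau_{Q_*}\le\sum_{i<d}\lambda_{i+1}\,\#\{\text{heavy cells of level }i\}
+\sum_{\lambda\in\Lambda}2\lambda\,\mathbf 1[\operatorname{gap}^\tau_{Q_*}>\lambda]. \tag{6}
$$

Sum (6) over $\tau$, take expectations, and apply Lemma 8. There are $O(n^2)$ applications, each with weight $O(Cn^2)$. Their additive terms total $O(\varepsilon CTn^6)=O(1)$.

At level $i<d$, the sampling rate is $q=O(\Gamma2^{-i})$. The sets $E_Q$ partition $E$. Averaged over the offset, $\sum_Q\Delta(\partial Q)$ is at most $2^{1-i}\Delta$. So the first sum in (6) contributes

$$
\sum_{i<d}C\,8^{(i+1)/2}\cdot O(\Gamma^22^{-i})\,\mathbb E\Delta=O(C\Gamma^2\sqrt n)\,\mathbb E\Delta .
$$

The top cell has no boundary. So the second sum contributes

$$
\sum_{\lambda\in\Lambda}\lambda\cdot O\big(\Gamma^2C^2A_d/\lambda^2\big)\,\mathbb E\Delta
=O\big(\Gamma^2C^2A_d/\lambda_d\big)\,\mathbb E\Delta
=O(C\Gamma^2\sqrt n)\,\mathbb E\Delta .
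$$

By (5), this proves the bound in expectation. The minimax reduction completes the proof. ∎

*Proof of Proposition 3.* Apply the minimax theorem to mixtures of the finitely many integral predictors with outputs in $[0,C]^E$. Against a given distribution, predict $\widetilde f^\tau$ itself.

Redefine the gap with the objective $\sum_{e\in E_Q}|z_e-y_e|$. The top gap is now $\eta_\tau$, gluing still applies, and the real flow has gap zero. Use the thresholds $\lambda_0=0$ and $\lambda_i=CA_i$ for $i\ge1$.

A cell of positive level is heavy exactly when its gap is infinite, which is decided by the values on $\partial Q$. In particular, $Q_*$ is always light. A cell of level 0 is decided by the values on $E_Q\cup\partial Q$.

The information and entropy steps of Lemma 8 therefore apply without sampling. The expected number of heavy level-$i$ cells, summed over time, is $O(\Gamma2^{-i})\,\mathbb E\Delta$ plus the same negligible terms as before. Multiplying by $\lambda_{i+1}=O(C4^i)$ and summing over $i<d$ gives $O(C\Gamma n)\,\mathbb E\Delta+O(1)$. ∎

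## 4 Conclusion

When maximum flows are unique, the previous solution predicts a video with total error equal to its drift. Without uniqueness, the best fractional predictor on pixel grids loses a factor $|E|^{1/4\pm o(1)}$, for capacities $n^{o(1)}$ and polynomially many frames. The loss already occurs when one link changes at a time, so local changes alone cannot replace the uniqueness assumption.

Two questions remain open. For integral predictions in the same regime, we place the ratio only between $|E|^{1/4-o(1)}$ and $|E|^{1/2+o(1)}$. We also do not know whether a polynomial-time predictor can attain the bound of Theorem 2.

## References

- S. Arora (1998). Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*.
- S. Bhattacharya, N. Buchbinder, R. Levin and T. Saranurak (2023). Chasing positive bodies. arXiv:2304.01889.
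- S. Bubeck, O. Dekel, T. Koren and Y. Peres (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*.
- N. Christianson (2026). A linear lower bound for convex body chasing in every norm. arXiv:2610.32670.
- S. Davies, B. Moseley, S. Vassilvitskii and Y. Wang (2023). Predictive flows for faster Ford-Fulkerson. arXiv:2303.00837.
- M. Dinitz, S. Im, T. Lavastida, B. Moseley and S. Vassilvitskii (2021). Faster matchings via learned duals. *NeurIPS*.
- S. L. Frank-Fischer, V. Guruswami and M. Wootters (2017). Locality via partially lifted codes. *RANDOM*.
- J. Friedman and N. Linial (1993). On convex body chasing. *Discrete & Computational Geometry*.
- T. Kesselheim, M. Molinaro, K. Patton and S. Singla (2026). Online algorithms via minimax and posterior matching. arXiv:2608.01616.
- A. Polak and M. Zub (2022). Learning-augmented maximum flow. arXiv:2207.12911.
- D. Russo and B. Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
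- S. Sakaue and T. Oki (2023). Rethinking warm-starts with predictions. arXiv:2302.00928.
- M. Sellke (2020). Chasing convex bodies optimally. *SODA*.
- V. Srinivas and A. Blum (2024). Competitive strategies to use "warm start" algorithms with predictions. arXiv:2405.03661.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
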